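# Koopman-based control with state-dependent performance multipliers: which $\mathcal L_2$-gain is guaranteed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strässer, Berberich, Schaller, Worthmann, and Allgöwer design Koopman-based controllers with a performance level $\gamma$ through a sum-of-squares program in which the supply rate carries a state-dependent multiplier. We determine what this program guarantees for the continuous-time $\mathcal L_2$-gain without disturbance feedthrough. Contrary to their performance theorem, the designed controller can have infinite gain. Within the certified region, the valid bound is $\gamma\sqrt\kappa$, where $\kappa$ is the largest ratio of two multiplier values on one Lyapunov level set. For the Lyapunov function $\|x\|^2$ in dimension at least two, this bound is sharp for every multiplier. We then ask whether some other controller attains the level $\gamma$. For underactuated surrogates, the answer depends on the number of inputs that enter bilinearly. With at most one, the multiplier can be made constant at no loss, so the level is correct. With two, the best attainable gain can exceed the level by an arbitrary factor, even for an exact model, a standard quadratic cost, and a disturbance known in advance.

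## 1 Introduction

The Koopman operator replaces a nonlinear control system by a bilinear surrogate model that can be estimated from data. Together with a bound on the model error, the surrogate allows for convex controller design with closed-loop guarantees; see [2] for a survey. Stabilizing designs of this kind use linear matrix inequalities [3, 4] or sum-of-squares (SOS) optimization [5]. Recent extensions cover output feedback [6] and set-membership models [7].

Strässer et al. [1] added performance specifications to the SOS design. Their program searches for a controller, a Lyapunov function $V$, and a positive polynomial multiplier $\lambda$. For a disturbance $w$, an output $y$, and a level $\gamma$, it enforces
$$
\dot V\le \frac{\gamma^2\|w\|^2-\|y\|^2}{\lambda}. \tag{1}
$$
According to [1, Thm. 7], the closed loop then has $\mathcal L_2$-gain at most $\gamma$. The proof integrates (1) over time and drops the factor $1/\lambda$. This step is valid for a constant multiplier, but in general $\lambda$ varies along the trajectory.

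In this paper, we ask what the level $\gamma$ means when the multiplier is not constant. The question has two parts.

The first part concerns the controller returned by the program. We prove the regional gain bound $\gamma\sqrt\kappa$, where $\kappa$ measures the variation of $\lambda$ on the level sets of $V$. For $V=\|x\|^2$ in dimension at least two, we show that this is the exact worst case for every admissible multiplier. In particular, the performance claim of [1, Thm. 7] is false as stated. The stability claims of [1] are not affected by this issue.

The second part concerns the level itself, which might still be attainable by a different controller. For underactuated surrogates, we find the exact threshold. If at most one input enters bilinearly, every solution of the program can be replaced by one with the same level and a constant multiplier. If two inputs enter bilinearly, the program can underestimate the best attainable gain by an arbitrary factor. This already happens at the lowest polynomial degrees that allow a nonconstant multiplier.

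Several ingredients are classical. Inequality (1) is a weighted dissipation inequality in the sense of Willems [8]. Absorbing a weight that depends only on $V$ into the storage function is the technique of Sontag and Teel [9], and our upper bound is a direct application of it. General state-dependent scalings are an established tool for robust stability and interconnections [10, 11]. Our reduction to constant multipliers uses the S-lemma in the manner of Petersen's lemma [12]. It is also related to the result of Hanna et al. [13] that, for homogeneous single-input bilinear systems, a quadratic control Lyapunov function forces stabilizability by a constant input. To our knowledge, the sharpness result, the reduction to constant multipliers, and the lower bound over all controllers are new.

Section 2 recalls the SOS program. Section 3 treats the designed controller, and Section 4 treats the attainability of the level. Section 5 gives a small example, and Section 6 concludes. The longer proofs are in the appendices.

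**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_p$ for the $\mathcal L_p$-norm on $[0,\infty)$. We set $\mathrm{He}(X)=X+X^\top$, and $\star$ stands for blocks determined by symmetry. The unit vectors are $e_i$, and $\otimes$ is the Kronecker product. A polynomial matrix is SOS if it equals $T^\top T$ for a polynomial matrix $T$. A polynomial $\lambda$ is strictly SOS if $\lambda-\lambda_0$ is SOS for some $\lambda_0>0$.

## 2 Problem setting

We consider the system
$$
\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i+B_ww,\qquad y=Cz+D(z)u,\qquad z=\Phi(x), \tag{2}
$$
with $x\in\mathbb R^n$, locally Lipschitz $f$ and $g_i$, $f(0)=0$, and $B_w\ne0$. The dictionary $\Phi:\mathbb R^n\to\mathbb R^N$ is polynomial, vanishes at the origin, and has $x$ as its first $n$ components. The lifted state satisfies
$$
\dot z=Az+B(z)u+E(z)w+r(x,u),
$$
where
$$
B(z)=B_0+\tilde B(I_m\otimes z),\qquad D(z)=D_0+\tilde D(I_m\otimes z),\qquad E(z)=\nabla\Phi(z_1,\dots,z_n)^\top B_w .
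$$
We assume that the residual obeys the proportional bound
$$
\|r(x,u)\|\le c_x\|\Phi(x)\|+c_u\|u\| \tag{3}
$$
for all $u$ and all $x$ in a set $\mathbb X\subseteq\mathbb R^n$, with $c_x,c_u>0$. In all our examples, the plant is linear or bilinear, $\Phi(x)=x$, and $r=0$. There, (3) holds on $\mathbb X=\mathbb R^n$ for any $c_x,c_u$.

The *gain* of a closed loop is the supremum of $\|y\|_2/\|w\|_2$ over nonzero $w\in\mathcal L_2$, with $x(0)=0$. The following definition is the program [1, Eq. (34)] for this performance measure, without feedthrough from $w$ to $y$.

**Definition 1.** A *certificate of level* $\gamma>0$ consists of $P\succ0$, a polynomial $m\times N$ matrix $L(z)$, strictly SOS polynomials $\tau(z)$ and $\lambda(z)$, and constants $\rho,\eta>0$ such that
$$
M(z)=\begin{bmatrix}
-\mathrm{He}(AP+BL)-(\rho+\tau)I&-P&-L^\top&-\lambda E&-(CP+DL)^\top\\
\star&\frac{\tau}{2c_x^2}I&0&0&0\\
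\star&\star&\frac{\tau}{2c_u^2}I&0&0\\
\star&\star&\star&(\gamma^2\lambda-\eta)I&0\\
\star&\star&\star&\star&\lambda I
\end{bmatrix}
$$
is SOS in $z\in\mathbb R^N$. The *designed controller* is $u=L(z)P^{-1}z$ with $z=\Phi(x)$.

In [1], integers $\alpha\ge\max\{1,\beta\}$ limit the degrees through $\deg L\le2\alpha-1$, $\deg M\le 2\alpha$, and $\deg\tau,\deg\lambda\le2\beta$. We allow all degrees unless stated otherwise. We write
$$
V(x)=\Phi(x)^\top P^{-1}\Phi(x),\qquad \Omega(c)=\{x\mid V(x)\le c\},\qquad \lambda_*=\inf_z\lambda(z)>0 .
$$

We use two reformulations of $M$. For $\zeta=(v,a,b,\omega,\xi)$,
$$
\zeta^\top M\zeta=F_0+\lambda F_1+\frac{\tau}{2c_u^2}\|b\|^2-2\big(B^\top v+b+D^\top\xi\big)^\top Lv, \tag{4}
$$
where
$$
\begin{aligned}
F_0&=-2v^\top APv-(\rho+\tau)\|v\|^2-2a^\top Pv+\frac{\tau}{2c_x^2}\|a\|^2-\eta\|\omega\|^2-2\xi^\top CPv,\\
F_1&=\gamma^2\|\omega\|^2-2v^\top E\omega+\|\xi\|^2 .
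\end{aligned}
$$
If $\gamma^2\lambda>\eta$, a Schur complement shows that $M(z)\succeq0$ if and only if, for all $v$,
$$
\begin{aligned}
-2v^\top(AP+BL)v\ \ge\ &(\rho+\tau)\|v\|^2+\frac{2c_x^2}{\tau}\|Pv\|^2+\frac{2c_u^2}{\tau}\|Lv\|^2\\
&+\frac{\lambda^2}{\gamma^2\lambda-\eta}\|E^\top v\|^2+\frac1\lambda\|(CP+DL)v\|^2 .
\end{aligned} \tag{5}
$$

We also use two published results.

- **S-lemma** [14]. Let $q_0,q_1$ be real quadratic forms, and let $q_1$ take a negative value. If $q_1\le0$ implies $q_0\ge0$, then $q_0+\mu q_1\ge0$ for some constant $\mu\ge0$.
- **Univariate factorization** [15]. A symmetric polynomial matrix in one real variable that is positive semidefinite everywhere is SOS.

## 3 Guarantees for the designed controller

We first derive a valid gain bound (Section 3.1) and then show that it cannot be improved (Section 3.2).

### 3.1 A corrected gain bound

The following inequality is the part of [1, App. B] that precedes the integration. We include a short proof.

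**Proposition 2.** For every certificate of level $\gamma$, the designed closed loop satisfies
$$
\dot V\le-\rho\|P^{-1}z\|^2+\frac{\gamma^2\|w\|^2-\|y\|^2}{\lambda(z)} \tag{6}
$$
for all $x\in\mathbb X$ and all $w$.

*Proof.* Insert $v=P^{-1}z$, $a=2c_x^2z/\tau$, $b=2c_u^2u/\tau$, $\omega=w/\lambda$, and $\xi=y/\lambda$ into $\zeta^\top M\zeta\ge0$. Since $Lv=u$, this gives
$$
2v^\top(Az+Bu+Ew)+\tau\|v\|^2+\frac{2c_x^2\|z\|^2+2c_u^2\|u\|^2}{\tau}\le-\rho\|v\|^2+\frac{\gamma^2\|w\|^2-\|y\|^2}{\lambda}.
$$
By (3) and $2v^\top r\le\tau\|v\|^2+\|r\|^2/\tau$, the left-hand side is at least $\dot V$. ∎

Thus $V$ decreases whenever $\|w\|\le\|y\|/\gamma$. Every certificate therefore guarantees a robustness margin $1/\gamma$ against memoryless feedback from $y$ to $w$, as expected from [10].

A gain bound must also compare the values of $\lambda$ at different times. For $c\in(0,\infty]$, define
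$$
\kappa(c)=\sup\left\{\frac{\lambda(\Phi(x'))}{\lambda(\Phi(x))}\ \middle|\ V(x)=V(x')\le c\right\}.
$$

**Theorem 3.** Consider a certificate of level $\gamma$ with $\Omega(c)\subseteq\mathbb X$ and $\kappa(c)<\infty$. If $x(0)=0$ and the designed closed loop stays in $\Omega(c)$ on $[0,T]$, then
$$
\int_0^T\|y\|^2\,dt\le\gamma^2\kappa(c)\int_0^T\|w\|^2\,dt .
$$
The trajectory stays in $\Omega(c)$ for all times if $\gamma^2\|w\|_2^2<\lambda_*c$.

*Proof.* The level sets of $V$ are nonempty and compact. Hence $\bar\lambda(s)=\max\{\lambda(\Phi(x))\mid V(x)=s\}$ is positive, locally bounded, and upper semicontinuous. On $\Omega(c)$ we have $1\le\bar\lambda(V)/\lambda\le\kappa(c)$, so (6) yields
$$
\bar\lambda(V)\dot V\le\gamma^2\kappa(c)\|w\|^2-\|y\|^2 .
$$
Since $t\mapsto V(x(t))$ is absolutely continuous, the left-hand side integrates to $\int_0^{V(x(T))}\bar\lambda(s)\,ds\ge0$. This proves the first claim. The second follows from $\dot V\le\gamma^2\|w\|^2/\lambda_*$. ∎

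If $\lambda$ is constant, then $\kappa=1$ and we recover the gain bound claimed in [1]. In general, $\kappa(c)\to1$ as $c\to0$. Thus $\gamma$ remains a valid bound in the limit of small disturbances, provided that $\mathbb X$ is a neighborhood of the origin.

### 3.2 The exact worst case

Definition 1 requires much more than (6), since it imposes a matrix SOS condition on all of $\mathbb R^N$. The next result shows that this does not improve the factor $\sqrt\kappa$.

**Theorem 4.** Let $n\ge2$, let $\lambda$ be any strictly SOS polynomial on $\mathbb R^n$, and set
$$
\kappa=\sup_{\|x\|=\|x'\|}\frac{\lambda(x')}{\lambda(x)}\in[1,\infty].
$$
Consider the plant $\dot x=u_1+w$, $y=u_2$, with $u_1,u_2\in\mathbb R^n$ and $\Phi(x)=x$. For every $0<\theta<\sqrt\kappa$, there are $c_x,c_u,\gamma>0$ and a certificate of level $\gamma$ with $P=I$ and multiplier $\lambda$ whose designed controller has gain larger than $\theta\gamma$.

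*Proof.* See Appendix A. ∎

Consequently, for $\Phi(x)=x$, $P=I$, and $n\ge2$, a multiplier guarantees the level $\gamma$ for all plants if and only if it is a polynomial in $\|x\|^2$.

**Remark 5.** The mechanism resembles a Carnot cycle, with $V$ as entropy and $\lambda$ as temperature. The disturbance raises $V$ where $\lambda$ is small. The state then moves along a level set, and the output lowers $V$ where $\lambda$ is large. The ratio of the two energies approaches $\gamma^2$ times the ratio of the two multiplier values.

## 4 Attainability of the certified level

Section 3 leaves open whether another controller achieves the level $\gamma$. We answer this for underactuated surrogates.

**Assumption 6.** $\operatorname{rank}B(z)<N$ for all $z\in\mathbb R^N$.

The assumption holds whenever there are more observables than inputs.

### 4.1 Structure of feasible multipliers

**Proposition 7.** Under Assumption 6, every certificate has constant $\tau$ and satisfies
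$$
\deg\lambda+2\deg E\le2 .
$$
If $\lambda$ is not constant, then $\deg\lambda=2$, the matrix $E$ is constant, and
$$
\operatorname{im}E\subseteq\operatorname{im}\tilde B(I_m\otimes z)\quad\text{for almost all }z .
$$

*Proof.* In (4), take a unit vector $v$ with $B(z)^\top v=0$ and set the other components to zero. This gives $0<\tau(z)\le2\|AP\|$ for all $z$. A bounded polynomial is constant.

Next, take any $v$ together with $a=0$, $\xi=0$, $b=-B(z)^\top v$, and $\omega=\gamma^{-2}E(z)^\top v$. Then (4) gives
$$
\frac{\lambda(z)}{\gamma^2}\|E(z)^\top v\|^2\le2\|AP\|\,\|v\|^2+\frac{\tau}{2c_u^2}\|B(z)^\top v\|^2 . \tag{7}
$$
Summing over $v=e_1,\dots,e_N$ shows that $\lambda\operatorname{tr}(EE^\top)$ grows at most quadratically. The first $n$ rows of $E$ equal $B_w\neq0$, so the degree bound follows.

A nonconstant positive polynomial has degree at least two. If $\lambda$ is not constant, we therefore have $\deg\lambda=2$ and $\deg E=0$. Let $\lambda_2\not\equiv0$ be the quadratic part of $\lambda$. Replace $z$ by $tz$ in (7), divide by $t^2$, and let $t\to\infty$. Whenever $\lambda_2(z)\ne0$, we find that $v^\top\tilde B(I_m\otimes z)=0$ implies $v^\top E=0$. This is the stated inclusion. ∎

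Under Assumption 6, the multiplier is thus automatically constant if $E$ is not constant, if $\tilde B=0$, or if $\operatorname{rank}B_w>m$. In these cases the gain bound claimed in [1] holds. The example in [1, Sec. 6] has $N=4$, $m=1$, and nonconstant $E$, so the issue studied here does not arise for exact solutions of that example.

Proposition 7 also shows that no certificate exists under Assumption 6 if $\deg E\ge2$. This excludes, for instance, dictionaries containing all cubic monomials.

### 4.2 One bilinear input

In the remaining cases, nonconstant multipliers can be feasible. With a single bilinear input, however, they never lower the level.

**Theorem 8.** Let Assumption 6 hold, and suppose that all columns of $B(z)$ and $D(z)$ other than the first are constant. Let $(P,L,\tau,\lambda,\rho,\eta)$ be a certificate of level $\gamma$ with nonconstant $\lambda$. Then there are a constant $\lambda_{\mathrm c}\ge\lambda_*$ and a constant matrix $L_{\mathrm c}$ with zero first row such that $(P,L_{\mathrm c},\tau,\lambda_{\mathrm c},\rho,\eta)$ is a certificate of the same level.

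*Proof.* See Appendix B. ∎

For this class of surrogates, requiring a constant multiplier corrects the design of [1] without changing the set of feasible levels. The restricted program is still convex for fixed $\gamma$.

**Corollary 9.** Let $m=1$ and $\mathbb X=\mathbb R^n$. For every certificate of level $\gamma$, the designed controller or the zero input achieves gain at most $\gamma$.

*Proof.* If $N\ge2$, then Assumption 6 holds. For constant $\lambda$, apply Theorem 3. For nonconstant $\lambda$, apply Theorem 3 to the certificate of Theorem 8, in which $L_{\mathrm c}=0$.

If $N=1$, then $n=1$ and $\Phi(x)=x$. The function $S(x)=\int_0^x\lambda(s)V'(s)\,ds$ is nonnegative, and (6) gives $\dot S\le\gamma^2\|w\|^2-\|y\|^2$ for the designed controller. ∎

### 4.3 Two bilinear inputs

With a second bilinear input, the level can be wrong by an arbitrary factor. For $k\ge1$, consider
$$
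\begin{aligned}
\dot x_1&=-x_1+k^2\ell\,u_1+w,\\
\dot x_2&=-x_2+x_1,\\
\dot x_3&=-x_3+x_2,\\
\dot x_4&=-x_4+x_3+k\,u_2,\\
\dot x_5&=-x_5+k^2\ell\,u_2,
\end{aligned}
\qquad
\begin{aligned}
\ell&=\ell(x)=x_2-2x_3,\\
y&=(x_1,x_2,x_3,kx_4,x_5,u_1,u_2).
\end{aligned} \tag{8}
$$
With $\Phi(x)=x$, this plant satisfies Assumption 6. The cost $\|y\|^2$ is a positive definite diagonal quadratic form in $(x,u)$.

**Theorem 10.** Let $k\ge1$ and $c_x=c_u=0.01$.

1. The plant (8) has a certificate of level $\gamma=10$ with $\alpha=\beta=1$.
2. There is a nonzero bounded disturbance $w$ with compact support such that, for $x(0)=0$ and every locally square-integrable input $u$,
$$
\|y\|_2\ge\frac{k^{1/4}}{36}\,\|w\|_2 .
$$

*Proof.* See Appendix C. ∎

The disturbance is fixed before the input is chosen. The lower bound therefore applies to all controllers, including dynamic ones and those that know $w$ in advance. In particular, no bound that depends only on $\gamma$, the dimensions, the degrees, and $c_x,c_u$ holds for the best attainable gain.

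The disturbance excites the unstable zero of the channel $w\mapsto\ell$, as in a zero-dynamics attack [16]. It builds up the state while $\ell$ stays close to zero, where $u_1$ has almost no effect. To bring the state back, the controller must let $\ell$ move away from zero. It can then no longer keep $x_4$ small without driving $x_5$. The certificate discounts this cost, because its multiplier is large where $\ell$ is not small.

A part of the same plant shows that the second alternative in Corollary 9 is needed.

**Proposition 11.** Consider the first three equations of (8) with $k=1$, the output $y=(x_1,x_2,x_3,u_1,\ell u_1)$, and $c_x=c_u=0.01$. This single-input plant has a certificate of level $10$ with $\alpha=\beta=1$ whose designed controller has infinite gain.

*Proof.* See Appendix D. ∎

## 5 Numerical example

We illustrate Section 3 with a linear plant for which all numbers can be checked by hand. Let
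$$
\dot x=u+w,\qquad y=u,\qquad x\in\mathbb R^2,
$$
with $\Phi(x)=x$ and $c_x=c_u=0.01$. Choose
$$
P=I,\quad\lambda=1+z_2^2,\quad L=-\lambda I,\quad\tau=0.01\lambda,\quad\rho=\eta=0.01,\quad\gamma=1.05 .
$$
Condition (5) reads
$$
2\lambda\ge0.01+0.01\lambda+\frac{0.02}{\lambda}+0.02\lambda+\frac{\lambda^2}{1.1025\lambda-0.01}+\lambda .
$$
Since $\lambda\ge1$, the right-hand side is at most $1.98\lambda$. The matrix $M$ depends only on $z_2$, so it is SOS. Hence the controller $u=-(1+x_2^2)x$ is certified at level $1.05$.

For $h>0$, set $\Lambda=1+h^2$ and $R=10\Lambda$. We apply a disturbance in three phases and set $w=0$ afterwards.

1. Follow $x=(Rt,0)$ for $t\in[0,1]$. This requires $w_1=R(1+t)$, with energy $7R^2/3$.
2. Set $w_1=0$ and raise $x_2$ linearly to $h$ in time $1/(10\Lambda)$. Here $|w_2|\le11h\Lambda$, so the energy is at most $12.1h^2\Lambda$. At the end, $x_1\ge Re^{-0.1}$.
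3. Keep $w_1=0$ and hold $x_2=h$ for time $2/\Lambda$. The energy is $2h^2\Lambda$.

In total, $\|w\|_2^2\le2.5R^2$. The third phase alone contributes at least
$$
\tfrac12\Lambda R^2e^{-0.2}(1-e^{-4})\ge0.4\,\Lambda R^2
$$
to $\|y\|_2^2$. Thus $\|y\|_2/\|w\|_2\ge0.4\sqrt{1+h^2}$.

| $h$ | Certified level | Lower bound on the gain |
|---:|---:|---:|
| 3 | 1.05 | 1.26 |
| 10 | 1.05 | 4.0 |
| 100 | 1.05 | 40 |

The gain is therefore infinite. The example also contradicts the regional statement [1, Cor. 9] on a sufficiently large ball $\mathbb X$. Indeed, each disturbance above is bounded, and the amplitude admitted there grows without bound with the ball. In contrast, the constant choice $\lambda=1$ gives a certificate of the same level with the controller $u=-x$, whose gain is $1$.

## 6 Conclusion

We determined what a state-dependent performance multiplier guarantees in the Koopman-based SOS design of [1], for the $\mathcal L_2$-gain without disturbance feedthrough. The designed controller satisfies the regional bound $\gamma\sqrt\kappa$, and this factor cannot be improved in general. For underactuated surrogates with at most one bilinear input, constant multipliers correct the design at no loss. With two bilinear inputs, the certified level can be arbitrarily far below what any controller achieves. We do not know whether feasibility of the program always implies that some controller achieves a finite gain.

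## A Proof of Theorem 4

Choose $x^0,x^1$ with $\|x^0\|=\|x^1\|=R>0$ and $\lambda(x^1)>\theta^2\lambda(x^0)$. Both points lie on a circle $R\,e(\vartheta)$, where $e(\vartheta)=p_1\cos\vartheta+p_2\sin\vartheta$ and $p_1,p_2$ are orthonormal. The skew-symmetric matrix $J=p_2p_1^\top-p_1p_2^\top$ satisfies $Je(\vartheta)=e'(\vartheta)$.

*Choice of the parameters.* For $\delta>0$, let $\varphi(z)=\|z-x^0\|^2+\delta$. Let $\langle\cdot\rangle$ denote the average over the circle with density proportional to $d\vartheta/(\lambda\varphi)$. As $\delta\to0$, this probability measure concentrates at $x^0$, because $\|z-x^0\|^{-2}$ is not integrable along the circle. Fix $\delta$ such that $\lambda(x^1)>\theta^2\langle\lambda\rangle$.

Next, let $g(z)=g_0(R^2+z^\top x^1)^j$, where $g_0>0$ is determined by $\langle\lambda g^2\rangle=\langle\lambda\rangle$. As $j\to\infty$, the weight $g^2$ concentrates at $x^1$, so $\langle\lambda^2g^2\rangle\to\lambda(x^1)\langle\lambda\rangle$. Fix $j\ge1$ such that $\langle\lambda^2g^2\rangle>\theta^2\langle\lambda\rangle^2$.

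Let $\mathbf m(z)$ be the vector of all monomials of degree at most $j$, including $1$. Set
$$
\sigma=\|\mathbf m\|^2,\qquad d=\tfrac12\lambda\,(1+g^2+3\varepsilon\sigma),\qquad\gamma^2=1+\varepsilon .
$$
At $\varepsilon=0$ we have $\langle d\rangle=\langle\lambda\rangle$. Hence we can fix $\varepsilon>0$ such that
$$
\langle\lambda^2g^2\rangle>\theta^2\gamma^2\langle d\rangle^2 . \tag{9}
$$

*The certificate.* Let $\lambda_0>0$ be such that $\lambda-\lambda_0$ is SOS. For $\nu>0$, define
$$
L=\lambda\hat L,\qquad
\hat L=\begin{bmatrix}-\tfrac12(1+g^2+3\varepsilon\sigma)I+\nu\varphi J\\ gI\end{bmatrix},\qquad
\tau=\varepsilon\lambda\sigma,\qquad\rho=\eta=\frac{\varepsilon\lambda_0}{2}.
$$
The plant has $A=0$, $B=[I\ \ 0]$, $E=I$, $C=0$, and $D=[0\ \ I]$. With $P=I$, equation (4) becomes
$$
\begin{aligned}
\zeta^\top M\zeta={}&\lambda\|v-\omega\|^2+\lambda\|gv-\xi\|^2+(\varepsilon\lambda-\eta)\|\omega\|^2\\
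&+\lambda\Big(\varepsilon\sigma\|v\|^2-2b^\top\hat Lv+\frac{\varepsilon\sigma}{2c_u^2}\|b\|^2\Big)\\
&+(\varepsilon\lambda\sigma-\rho)\|v\|^2-2a^\top v+\frac{\varepsilon\lambda\sigma}{2c_x^2}\|a\|^2 .
\end{aligned}
$$
We show that each line is a sum of squares of polynomials linear in $\zeta$. This is clear for the first line.

Since $\deg\hat L\le2j$, we can write $b^\top\hat Lv=(\mathbf m\otimes b)^\top W(\mathbf m\otimes v)$ with a constant matrix $W$. The bracket in the second line is then a constant quadratic form in $(\mathbf m\otimes v,\mathbf m\otimes b)$. It is positive semidefinite if $2c_u^2\|W\|^2\le\varepsilon^2$.

In the third line, $\lambda\sigma-\lambda_0$ is SOS. Removing its contribution leaves
$$
\frac{\varepsilon\lambda_0}{2}\|v\|^2-2a^\top v+\frac{\varepsilon\lambda_0}{2c_x^2}\|a\|^2,
$$
which is positive semidefinite if $c_x\le\varepsilon\lambda_0/2$. Thus, for every $\nu$, we obtain a certificate of level $\gamma$ for sufficiently small $c_x,c_u>0$.

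*The gain.* The designed closed loop is
$$
\dot x=-d(x)x+\nu\lambda(x)\varphi(x)Jx+w,\qquad y=\lambda(x)g(x)x .
$$
Let $\chi(\vartheta)$ be a primitive of $R(\langle d\rangle-d)/(\lambda\varphi)$, evaluated at $R\,e(\vartheta)$. By the definition of $\langle\cdot\rangle$, the function $\chi$ is $2\pi$-periodic. Consider the periodic curve
$$
x=\big(R+\nu^{-1}\chi(\vartheta)\big)e(\vartheta),\qquad\dot\vartheta=\nu\lambda(x)\varphi(x)>0 .
$$
It solves the closed-loop equation for
$$
w=\Big(\chi'(\vartheta)\lambda(x)\varphi(x)+d(x)\big(R+\nu^{-1}\chi(\vartheta)\big)\Big)e(\vartheta).
$$
As $\nu\to\infty$, we have $\|w\|\to R\langle d\rangle$ uniformly, and the time average of $\|y\|^2$ tends to $R^2\langle\lambda^2g^2\rangle$. By (9), for large $\nu$ the output energy per period exceeds $\theta^2\gamma^2$ times the disturbance energy per period.

Since $B_w=I$, a disturbance of finite energy steers the state from the origin to this curve. Following the curve for sufficiently many periods and then setting $w=0$ gives $\|y\|_2>\theta\gamma\|w\|_2$. ∎

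## B Proof of Theorem 8

By Proposition 7, $\tau$ and $E\ne0$ are constant, and $\tilde B\neq0$. Hence $F_0$ and $F_1$ are quadratic forms in $(v,a,\omega,\xi)$ that do not depend on $z$.

Let $B'$ and $D'$ be the constant matrices obtained by deleting the first column of $B(z)$ and $D(z)$. For $m=1$, all terms involving them are absent. Define
$$
H=F_0+\frac{\tau}{2c_u^2}\|B'^\top v+D'^\top\xi\|^2 .
$$

*A constant multiplier.* The first entry of $B(z)^\top v+D(z)^\top\xi$ is affine in $z$. Since $\tilde B\ne0$, it is nonconstant for all $(v,\xi)$ outside a proper subspace, and it then vanishes at some $z$. At this $z$, choose $b=(0,-B'^\top v-D'^\top\xi)$ in (4). The term containing $L$ disappears, and we obtain $H+\lambda(z)F_1\ge0$. Since $\lambda(z)\ge\lambda_*$, the implication
$$
F_1<0\quad\Longrightarrow\quad H+\lambda_*F_1\ge0 \tag{10}
$$
holds on a dense set. It holds everywhere by continuity, because $\{F_1<0\}$ is open.

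As $E\neq0$, there is a point $p_0$ with $F_1(p_0)<0$. If $F_1(p)=0$, then $F_1(p+tp_0)<0$ for all $t>0$ or for all $t<0$. Hence (10) extends to $F_1\le0$. The S-lemma now gives a constant $\lambda_{\mathrm c}\ge\lambda_*$ with
$$
H+\lambda_{\mathrm c}F_1\ge0\quad\text{everywhere}. \tag{11}
$$

*A constant controller matrix.* For fixed $v$, minimize the strictly convex function
$$
G(b',\xi)=\frac{\tau}{2c_u^2}\|b'\|^2+\lambda_{\mathrm c}\|\xi\|^2-2\xi^\top CPv
$$
subject to $B'^\top v+b'+D'^\top\xi=0$. The constraint has full row rank in $(b',\xi)$. Thus the minimizer $(b'_*,\xi_*)$ and its Lagrange multiplier are unique and linear in $v$. Writing the Lagrange multiplier as $2L'v$, we have
$$
G(b',\xi)-2\big(B'^\top v+b'+D'^\top\xi\big)^\top L'v\ge G(b'_*,\xi_*)\quad\text{for all }b',\xi . \tag{12}
$$
Let $L_{\mathrm c}$ consist of a zero row followed by $L'$. The matrix $M_{\mathrm c}$ formed with $L_{\mathrm c}$ and $\lambda_{\mathrm c}$ is constant. For $b=(b_1,b')$, equations (4), (12), and (11) give
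$$
\zeta^\top M_{\mathrm c}\zeta\ge(H+\lambda_{\mathrm c}F_1)(v,a,\omega,\xi_*)+\frac{\tau}{2c_u^2}b_1^2\ge0 .
$$
A constant positive semidefinite matrix is SOS. ∎

## C Proof of Theorem 10

*The certificate.* With $s=k^2\ell(z)$, the plant has $B(z)=[\,se_1\ \ \ ke_4+se_5\,]$ and $E=e_1$. Choose
$$
P=I,\qquad L=-B(z)^\top,\qquad\lambda=10(1+s^2),\qquad\tau=\rho=\eta=0.01 . \tag{13}
$$
The smallest eigenvalue of $-\mathrm{He}(A)$ is $2-2\cos(\pi/5)>0.38$. Hence the left-hand side of (5) is at least $0.38\,\Sigma$, where
$$
\Sigma=\|v\|^2+\|B^\top v\|^2=\|v\|^2+s^2v_1^2+(kv_4+sv_5)^2 .
$$
The first three terms on the right-hand side sum to at most $0.04\,\Sigma$. The fourth is at most $0.11(1+s^2)v_1^2\le0.11\,\Sigma$. For the fifth, the Cauchy–Schwarz inequality gives
$$
k^2v_4^2=\big((kv_4+sv_5)-sv_5\big)^2\le(1+s^2)\Sigma .
$$
Therefore
$$
\|(CP+DL)v\|^2\le\Sigma+k^2v_4^2\le2(1+s^2)\Sigma, \tag{14}
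$$
and the fifth term is at most $0.2\,\Sigma$. The right-hand side of (5) is thus at most $0.35\,\Sigma$, so $M\succeq0$. Since $M$ is a quadratic polynomial matrix in the single variable $s$, it is SOS. This proves the first claim.

*The disturbance.* For $R,T>0$, let
$$
w_{R,T}(t)=\begin{cases}8Re^{t-T},&0\le t\le T,\\0,&t>T.\end{cases}
$$
Then $\|w_{R,T}\|_2\le6R$. Write $\hat x=(x_1,x_2,x_3)$. On $[0,T]$, the curve $R(4,2,1)e^{t-T}$ has $\ell=0$ and solves the first three equations of (8) for every $u_1$.

Let $\Delta$ be the difference between $\hat x$ and this curve, and let $\hat A$ be the upper left $3\times3$ block of $A$. Then $\dot\Delta=\hat A\Delta+k^2\ell(\Delta)u_1e_1$. Using $|\ell(\Delta)|\le\sqrt5\|\Delta\|$, we obtain
$$
\frac{d}{dt}\|\Delta\|^2\le\big(-0.38+2\sqrt5\,k^2|u_1|\big)\|\Delta\|^2\le14k^4u_1^2\|\Delta\|^2 .
$$
Since $\|\Delta(0)\|\le5Re^{-T}$, Grönwall's inequality gives
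$$
\|\hat x(T)-R(4,2,1)\|\le5R\exp\big(7k^4\|u_1\|_2^2-T\big). \tag{15}
$$

Now fix $w=w_{1,T}$ with $T=k^5+4$. Suppose that some input achieves $Y:=\|y\|_2\le k^{1/4}/6$. We derive contradictory bounds on the function $\phi=\ell x_3$.

*Lower bound on $\phi$.* Since $\|u_1\|_2\le Y$, inequality (15) gives $x_3(T)\ge1-5e^{-4}>0.9$.

We have $\dot x_3=x_2-x_3$ and $\dot\ell=x_1-3x_2+2x_3$. Thus each of $x_3,\dot x_3,\ell,\dot\ell$ has $\mathcal L_2$-norm at most $4Y$. In particular, $x_3$ and $\ell$ tend to zero. From $\dot x_3=x_3+\ell$ we get
$$
\phi^2+\frac{d}{dt}x_3^4=x_3^2(\ell+2x_3)^2\ge0 .
$$
Integration over $[T,\infty)$ yields
$$
\|\phi\|_2^2\ge x_3(T)^4>0.65 . \tag{16}
$$

*Upper bound on $\phi$.* An absolutely continuous function $h$ that vanishes at $0$ and at infinity satisfies $\|h\|_\infty^2\le\|h\|_2\|\dot h\|_2$. Hence $\|x_3\|_\infty,\|\ell\|_\infty\le4Y$, and
$$
\|\phi\|_2\le16Y^2,\qquad\|\phi\|_\infty\le16Y^2,\qquad\|\dot\phi\|_2\le32Y^2 .
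$$
Define $\psi=x_5/k-\ell x_4$. Since $\|x_4\|_2\le Y/k$, we have $\|\psi\|_2\le(Y+4Y^2)/k$. The input $u_2$ cancels in the derivative of $\psi$:
$$
\dot\psi=-\psi-\dot\ell x_4-\phi .
$$
Multiply this identity by $\phi$ and integrate by parts. The boundary term $\phi\psi$ vanishes at $t=0$. It is integrable, so it also tends to zero along a sequence of times going to infinity. We obtain
$$
\|\phi\|_2^2\le\|\psi\|_2\,\|\dot\phi-\phi\|_2+\|\phi\|_\infty\|\dot\ell\|_2\|x_4\|_2\le\frac{48Y^3+256Y^4}{k}\le\frac{48}{6^3}+\frac{256}{6^4}<0.43 .
$$
This contradicts (16). Hence every input gives $\|y\|_2>k^{1/4}/6\ge k^{1/4}\|w\|_2/36$. ∎

## D Proof of Proposition 11

Use (13) with $s=\ell(z)$ and $B(z)=se_1$, so that $\Sigma=\|v\|^2+s^2v_1^2$. We have
$$
\|(CP+DL)v\|^2=\|v\|^2+s^2v_1^2+s^4v_1^2\le(1+s^2)\Sigma .
$$
This replaces (14), and the other estimates in Appendix C are unchanged. We obtain a certificate of level $10$ with $\alpha=\beta=1$. Its designed controller is $u_1=-\ell x_1$.

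Suppose that the closed loop has finite gain $\Gamma$. The disturbance $w_{R,T}$ then gives $\|y\|_2\le6\Gamma R$ for every $T$. By (15), for each $R\in\mathbb N$ there is $T_R$ such that the response to $w_{R,T_R}$ satisfies $\|x(T_R)-R(4,2,1)\|\le1$.

Set $X^R(t)=x(T_R+t)/R$ for $t\ge0$. Since $x$ and $\ell u_1$ are components of $y$, the derivatives $\dot X^R$ are bounded in $\mathcal L_2$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[0,1]$ to a continuous function $X$ with $X(0)=(4,2,1)$. The limit satisfies the second and third equations of (8). Moreover,
$$
\|\ell(X^R)^2X^R_1\|_2\le R^{-3}\|\ell u_1\|_2\le6\Gamma R^{-2},
$$
so $\ell(X)^2X_1=0$.

For small $t$ we have $X_1\ne0$, and hence $\ell(X)=0$. The second and third equations of (8) then force $X(t)=(4,2,1)e^t$, so $X_1$ increases. However, after time $T_R$ the closed loop satisfies $\dot x_1=-(1+\ell^2)x_1$. Every $|X_1^R|$ is therefore nonincreasing, and so is $|X_1|$. This contradiction shows that the gain is infinite. ∎
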